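# Second-order cone linear complementarity problems with the Cartesian P-property are fixed-parameter tractable in the number of cones

Claude

*Autonomous unpublished manuscript*

**Abstract**
We study the second-order cone linear complementarity problem with rational data, assuming that its matrix has the Cartesian $P$-property with a given modulus $\rho$. For $r$ cones of arbitrary dimensions, we compute the solution to accuracy $\epsilon$ in time $(r+2)^{O(r)}$ times a polynomial in the data length, $\log(1/\rho)$ and $\log(1/\epsilon)$. The degree of the polynomial does not depend on $r$. Any number of further cones may be present if together they form one block in the $P$-property. For solvable Cartesian $P_*(\kappa)$ problems, we find a point with residual at most $\epsilon$ within a bound of the same form, with polynomial dependence on the logarithms of $\kappa$ and of the norm of a solution. We also show that the dependence on $r$ can be made polynomial if and only if the ordinary $P$-matrix linear complementarity problem is solvable in polynomial time, and that the problem for arbitrary matrices is W[1]-hard in the number of cones.

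**Keywords** Second-order cone · Linear complementarity problem · Cartesian $P$-property · Fixed-parameter tractability

**Mathematics Subject Classification** 90C33 · 90C60 · 68Q27

## 1 Introduction

Consider a cone

$$\mathcal K=\mathcal K_0\times\mathcal K^{n_1}\times\cdots\times\mathcal K^{n_r}\subset\mathbb R^n,\tag{1}$$

where $\mathcal K^m=\{(x_1,x_2)\in\mathbb R\times\mathbb R^{m-1}:\|x_2\|\le x_1\}$ is the second-order cone and $\mathcal K^1=\mathbb R_+$. The factor $\mathcal K_0$ is a product of any number of second-order cones and may be absent. We write $x=(x^0,x^1,\dots,x^r)$ accordingly and call each $x^\nu$ a *block*. Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the second-order cone linear complementarity problem (SOCLCP) asks for $x$ with

$$x\in\mathcal K,\qquad Mx+q\in\mathcal K,\qquad\langle x,Mx+q\rangle=0.\tag{2}$$

The matrix $M$ has the *Cartesian $P$-property with modulus* $\rho>0$ if

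$$\max_\nu\,\langle x^\nu,(Mx)^\nu\rangle\ge\rho\|x\|^2\qquad\text{for all }x\in\mathbb R^n.\tag{3}$$

Then (2) has a unique solution $x_*$. Without $\mathcal K_0$, this is the usual definition [5, 18]. For $r=0$ it is strong monotonicity. When all blocks are scalars, (2) is the $P$-matrix linear complementarity problem (P-LCP), for which no polynomial algorithm is known.

Condition (3) is a standard substitute for monotonicity. Nguyen, Alcantara, Hao and Chen [17] prove that the solutions of a smoothed power penalty equation converge to $x_*$ for uniform $\xi$-$P$ functions, and for affine functions their hypothesis is (3). Their theorem bounds the approximation error, but not the cost of solving the equation. This raises the question of how much the passage from monotonicity to (3) costs computationally.

The available bounds are of three kinds.

- Interior-point methods for Cartesian $P_*(\kappa)$ problems [14, 20] take a number of iterations that grows like a power of the handicap $\kappa$, which can be exponential in the input length. On the orthant, Ma, Végh and Vladu [16] recently lowered this dependence to $\sqrt{1+\kappa}$, and E.-Nagy and Végh [8] replaced $\kappa$ by its best value under row scaling. That value is already unbounded for three blocks (Remark 3.8).
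- Problem (2) is described by $O(r)$ quadratic polynomials. Algorithms for quadratic maps [3, 10] therefore apply, at a cost of $n^{O(r)}$.
- Nested bisection or cutting planes, as used for contractions in [9], give bounds containing $\log^r(1/\epsilon)$.

Thus either the bound is not polynomial, or its degree grows with the number of cones. For $r$ scalar blocks one can avoid both defects by trying all $2^r$ complementary bases. A second-order cone of dimension at least three has a continuum of faces, so this enumeration is unavailable.

We prove three results, all for rational data. First, under (3) with $\rho$ given, problem (2) is solved to any prescribed accuracy in $(r+2)^{O(r)}\ell^{O(1)}$ bit operations, where $\ell$ is the input length, including $\rho$ and the accuracy (Theorem 3.6). This is polynomial for $r=O(\log\ell/\log\log\ell)$, and it yields corresponding residual bounds for Cartesian $P_0$ and solvable $P_*(\kappa)$ problems (Corollary 3.7). Second, when $r$ is unrestricted, the problem is polynomial-time equivalent to P-LCP (Theorem 4.1). Third, for arbitrary matrices no bound $f(r)\ell^{O(1)}$ is possible unless FPT = W[1] (Theorem 4.2). So, unlike in the scalar case, an assumption on $M$ is needed.

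The algorithm replaces complementary bases by two numbers per cone, namely the first coordinates of $x_*^\nu$ and $(Mx_*+q)^\nu$. We show that once these are known to relative accuracy $O(n^{-4})$, one linear system provably improves our knowledge of the *direction* of some block, however ill-conditioned $M$ is. Such coarse estimates need only logarithmically many bisection steps in $\ell$, and these can be nested at an affordable cost.

Bisection on a logarithmic scale followed by a faster method goes back to Ye [21]. Zhang and Yang [22] combine bisection with Newton's method for a single cone. Our Lemma 3.2 is a block analogue of a consequence of Rump's cycle bound [19], which is also a main tool in [16].

Section 2 collects basic facts and a perturbation estimate. Section 3 develops the algorithm and its complexity. Section 4 proves the two limitations, and Section 5 concludes.

## 2 Preliminaries

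### 2.1 The second-order cone and matrix classes

Let $[w]_+$ be the projection of $w$ onto the cone under consideration, and let $[w]_-=[-w]_+$. By Moreau's theorem, $w=[w]_+-[w]_-$ is the only representation of $w$ as a difference of two orthogonal elements of that cone. The natural residual of (2) is

$$\operatorname{res}(x)=\|x-[x-Mx-q]_+\|.$$

We fix the bound $\Lambda=1+\sum_{i,j}|M_{ij}|\ge\|M\|$, so that $\operatorname{res}$ is $3\Lambda$-Lipschitz. Throughout, $\ell$ denotes the total binary length of the input, including $\epsilon$ and, when it is supplied, $\rho$.

**Lemma 2.1** *Let $x,y\in\mathcal K^m$ satisfy $\langle x,y\rangle=0$ and $x_1,y_1>0$. Then $x=x_1(1,u)$ and $y=y_1(1,-u)$ for a unit vector $u$.*

*Proof* Equality must hold throughout $x_1y_1=-\langle x_2,y_2\rangle\le\|x_2\|\|y_2\|\le x_1y_1$. □

**Definition 2.2** The matrix $M$ is *Cartesian $P_0$* if every $x\ne0$ has a block $x^\nu\ne0$ with $\langle x^\nu,(Mx)^\nu\rangle\ge0$. It is *Cartesian $P_*(\kappa)$*, where $\kappa\ge0$, if

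$$\sum_\nu d_\nu\langle x^\nu,(Mx)^\nu\rangle\ge0\qquad\text{for all }x,$$

with $d_\nu=1+4\kappa$ on the positive terms and $d_\nu=1$ on the others.

A Cartesian $P_*(\kappa)$ matrix is Cartesian $P_0$.

**Lemma 2.3** *Let $M$ be Cartesian $P_0$ and $0<\eta\le1$. Put $k=r+1$ and $\sigma=\eta/(2k\Lambda)$. Then $M+\eta I$ satisfies (3) with $\rho=\eta\sigma^{2k}/(2k)$.*

*Proof* Scale $x\neq0$ so that its largest block has norm one. For some $j\in\{1,\dots,k\}$, no block norm lies in $(\sigma^{j+1},\sigma^j]$. Obtain $x'$ from $x$ by setting the blocks of norm at most $\sigma^{j+1}$ to zero. The $P_0$-property gives a block with $\|x^\nu\|>\sigma^j$ and $\langle x^\nu,(Mx')^\nu\rangle\ge0$. Hence

$$\langle x^\nu,(Mx+\eta x)^\nu\rangle\ge\|x^\nu\|\big(\eta\|x^\nu\|-\Lambda k\sigma^{j+1}\big)\ge\tfrac12\eta\sigma^{2k}.$$

Since $\|x\|^2\le k$, the claim follows. □

### 2.2 Admissible relations

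The algorithm changes the complementarity condition of one block at a time. Write $z=(x,y)$, $z^\nu=(x^\nu,y^\nu)$ and $Q(z^\nu)=\langle x^\nu,y^\nu\rangle$, and let

$$\mathcal L=\{(x,Mx+q):x\in\mathbb R^n\}.$$

Unless stated otherwise, we assume (3). With $\gamma=\rho/(2\Lambda^2)\le1$, it gives

$$\max_\nu Q(z^\nu-\tilde z^\nu)\ge\gamma\|z-\tilde z\|^2\qquad\text{for all }z,\tilde z\in\mathcal L.\tag{4}$$

A subset of $\mathbb R^m\times\mathbb R^m$ is an *admissible relation* if $Q\le0$ on differences of its points and the map $(x,y)\mapsto x-y$ sends it onto $\mathbb R^m$. This map then has a 1-Lipschitz inverse, because $\|(x,y)\|^2=\|x-y\|^2+2Q(x,y)$.

For a nonempty closed convex set $C$ with normal cone $N_C$, the relation $\{x\in C,\ -y\in N_C(x)\}$ is admissible, as one sees by projecting onto $C$. We use three kinds of admissible relations.

- The *cone relation* is $\mathcal C=\{x,y\in\mathcal K^m,\ \langle x,y\rangle=0\}$.
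- The *ball relation* $\mathcal B_t$ of radius $t>0$ comes from $C=\{x_1=t,\ \|x_2\|\le t\}$. Here $x\in C$, the coordinate $y_1$ is free, and either $y_2=0$ or $x_2=-ty_2/\|y_2\|$.
- An *affine relation* is an $m$-dimensional affine subspace with $Q\le0$ on differences. Examples are $\{x=w\}$, $\{y=0\}$ and, for $s\ge0$ and $c\in\mathbb R^{m-1}$,

$$\mathcal A_{t,s}=\{x_1=t,\ y_2=-sx_2\},\qquad\mathcal R_c=\{x_2=x_1c,\ y_1+\langle c,y_2\rangle=0\}.$$

Exchanging $x^\nu$ and $y^\nu$ in one block preserves $Q$, the norm, admissibility and (4). We call this operation *mirroring*.

A *system* $\Gamma=(\Gamma_\nu)_\nu$ assigns an admissible relation to each block. A *solution* of $\Gamma$ is a point $z\in\mathcal L$ with $z^\nu\in\Gamma_\nu$ for all $\nu$.

**Lemma 2.4** *Every system $\Gamma$ has exactly one solution $z(\Gamma)$, and*

$$\|z-z(\Gamma)\|\le\frac2\gamma\max_\nu\operatorname{dist}(z^\nu,\Gamma_\nu)\qquad\text{for all }z\in\mathcal L.\tag{5}$$

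*Proof* Let $d$ be a difference of two points of $\mathcal L$. Suppose that for each $\nu$ there is $h^\nu$ with $\|h^\nu\|\le\eta$ and $Q(d^\nu-h^\nu)\le0$. Expanding $Q$ and using (4), we get

$$\gamma\|d\|^2\le\eta\|d\|+\eta^2/2,$$

and hence $\|d\|\le2\eta/\gamma$. This proves uniqueness, and it proves (5) once a solution is known to exist.

Parametrize $\prod_\nu\Gamma_\nu$ as $(x(w),y(w))$ with $w=x-y$, and put $\Psi(w)=Mx(w)+q-y(w)$. Apply the estimate to the points $(x,Mx+q)$ corresponding to $w$ and $w'$, with $h=(0,\Psi(w)-\Psi(w'))$. This gives

$$\|w-w'\|\le\sqrt2\,(1+2/\gamma)\,\|\Psi(w)-\Psi(w')\|.$$

Thus the continuous map $\Psi$ is injective and has closed range. Its range is open by invariance of domain, so $\Psi$ has a zero. □

## 3 Bisection and refinement algorithm

Call a system *standard* if block $0$, when present, carries an affine relation, and every other block carries a cone relation, a ball relation, a mirrored ball relation or an affine relation. Statements about ball relations apply to mirrored ones after mirroring that block.

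Let $z_*=z(\Gamma)$ for a standard system. The *magnitudes* of a nonaffine block $(x,y)$ of $z_*$ are

$$(a_*,b_*)=\begin{cases}(x_1,y_1)&\text{for the relation }\mathcal C,\\ (t,\|y_2\|)&\text{for the relation }\mathcal B_t.\end{cases}$$

If both are positive, Lemma 2.1 or the definition of $\mathcal B_t$ gives a unit vector $u$, the *direction* of the block, with

$$x=a_*(1,u),\qquad y_2=-b_*u.\tag{6}$$

### 3.1 Convergence analysis

We first show that a magnitude can be compared with a trial value by solving a simpler system.

**Lemma 3.1** *Fix a block $\nu$ and $\tau>0$. In each case below, let $\hat z$ solve the modified system and write $\hat z^\nu=(\hat x,\hat y)$.*

(a) *If $\Gamma_\nu=\mathcal C$, replace it by $\mathcal B_\tau$ and put $p=\hat y_1-\|\hat y_2\|$. If $p\neq0$, then $p(\tau-a_*)>0$. Moreover, $\operatorname{dist}(\hat z^\nu,\Gamma_\nu)\le|p|$.*

(b) *If $\Gamma_\nu=\mathcal B_t$, replace it by $\mathcal A_{t,\tau/t}$ and put $p=t-\|\hat x_2\|$. If $p\ne0$, then $p(\tau-b_*)>0$. If $|p|<t$, then $\operatorname{dist}(\hat z^\nu,\Gamma_\nu)\le(1+\tau/t)|p|$.*

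*The mirror image of* (a) *compares $\tau$ with $b_*$ for a cone relation.*

*Proof* Write $z_*^\nu=(x,y)$. The other blocks have the same relation in both systems. By (4), therefore, either $\hat z=z_*$ or $Q(\hat z^\nu-z_*^\nu)>0$.

(a) Subtracting $p$ from $\hat y_1$ turns $\hat z^\nu$ into a point of $\mathcal C$. This proves the distance bound and gives

$$Q(\hat z^\nu-z_*^\nu)\le p(\tau-a_*).$$

If $\hat z=z_*$, then $x_1=\tau>0$, so $y_1=\|y_2\|$ and $p=0$. The sign assertion follows.

(b) We have $y_2=-(b_*/t)x_2$ and $\hat y_2=-(\tau/t)\hat x_2$. Hence

$$-2t\,Q(\hat z^\nu-z_*^\nu)=(\tau+b_*)\|\hat x_2-x_2\|^2+(\tau-b_*)\big(\|\hat x_2\|^2-\|x_2\|^2\big).$$

The last term is therefore negative whenever $\hat z\neq z_*$. If $p<0$, then $\|\hat x_2\|>t\ge\|x_2\|$, so $\tau<b_*$. If $p>0$ and $b_*>0$, then $\|\hat x_2\|<t=\|x_2\|$, so $\tau>b_*$. The latter conclusion is trivial when $b_*=0$.

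If $|p|<t$, then $\hat x_2\ne0$. Multiplying $\hat x_2$ and $\hat y_2$ by $t/\|\hat x_2\|$ gives a point of $\mathcal B_t$ within the stated distance. □

The next lemma will identify a block in which errors are amplified only moderately. The choice of signs in its proof is due to Bang [2].

**Lemma 3.2** *Let $H^1,\dots,H^k$ be linear maps on a nonzero Euclidean space. Suppose that for every $e\neq0$ some $\nu$ satisfies $\|H^\nu e\|<\|e\|$. Then $\|H^\nu\|\le k$ for some $\nu$.*

*Proof* Let $v_\nu$ be a leading unit right singular vector of $H^\nu$, so that $\|H^\nu e\|\ge\|H^\nu\|\,|\langle v_\nu,e\rangle|$. Choose the signs of the $v_\nu$ to maximize the norm of $e=\sum_\nu v_\nu$. The inequality $\|e-2v_\nu\|\le\|e\|$ gives $\langle v_\nu,e\rangle\ge1$ for every $\nu$. Thus $e\ne0$, and for some $\nu$ we have $\|H^\nu\|\le\|H^\nu e\|<\|e\|\le k$. □

We now construct an affine model of a nonaffine block with positive magnitudes. Put

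$$\delta=\frac1{3000\,n^4}.$$

Suppose that we know a bound $R\ge\|z_*\|$ and positive estimates $a,b$ with

$$|a_*/a-1|\le\delta,\qquad|b_*/b-1|\le\delta,\tag{7}$$

where $a=t$ for a ball relation. A pair $(c,\omega)\in\mathbb R^{n_\nu-1}\times(0,1]$ is *valid* if

$$\|u-c\|\le\omega,\qquad|\langle c,u-c\rangle|\le\delta\omega^2.\tag{8}$$

The pair $(0,1)$ is always valid. Given a valid pair, define

$$N=I+\omega^{-1}cc^T,\qquad g=\begin{cases}\omega&\text{for a cone relation},\\ (9+R/b)/(\delta\omega)&\text{for a ball relation},\end{cases}$$

and define an invertible matrix $G$ by

$$GX=\big(gX_1,\ N(X_2-X_1c)\big).$$

Its inverse transpose is given by $G^{-T}Y=\big(g^{-1}(Y_1+\langle c,Y_2\rangle),\ N^{-1}Y_2\big)$. The model is the zero set of the affine map

$$E(x,y)=\frac1\omega\Big[G\big(x/a-(1,c)\big)+G^{-T}\big(y/b-(1,-c)\big)\Big].\tag{9}$$

The weights are chosen so that the model error at the solution remains $O(\delta)$ as $\omega\to0$, although the estimates $a,b$ are never improved.

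**Lemma 3.3** *Under (7) and (8), we have $\|E(z_*^\nu)\|\le10\delta$.*

*Proof* Put $\lambda=a_*/a$, $\mu=b_*/b$ and $v=u-c$. Write $E(z_*^\nu)=(E_1,E_2)$. Note that $\|c\|\le2$. Since $\omega+\|c\|\ge1$, one of $\omega$ and $\|c\|$ is at least $1/2$, and consequently $\|c\|/(\omega+\|c\|^2)\le2$.

Using (6) and $N^{-1}=I-cc^T/(\omega+\|c\|^2)$, we obtain

$$\begin{aligned}\omega E_2&=\lambda Nv+N^{-1}(c-\mu u)\\&=(\lambda-\mu)v+\Big(\frac\lambda\omega+\frac\mu{\omega+\|c\|^2}\Big)\langle c,v\rangle c+\frac{(1-\mu)\omega}{\omega+\|c\|^2}\,c.\end{aligned}$$

The three terms have norms at most $2\delta\omega$, $4(1+\delta)\delta\omega$ and $2\delta\omega$. Thus $\|E_2\|\le9\delta$.

For a cone relation,

$$\omega E_1=\omega(\lambda-1)+\omega^{-1}\big[(\mu-1)(1-\|c\|^2)-\mu\langle c,v\rangle\big].$$

Here $|1-\|c\|^2|=|2\langle c,v\rangle+\|v\|^2|\le(1+2\delta)\omega^2$. Hence $|E_1|\le(3+3\delta)\delta\le4\delta$.

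For a ball relation, $\lambda=1$. With $y_1$ the free coordinate of $z_*^\nu$,

$$\omega|E_1|=g^{-1}\big|y_1/b-1+\langle c,c-\mu u\rangle\big|\le g^{-1}(R/b+9)=\delta\omega.$$

In both cases $\|E\|^2\le97\delta^2$. □

The following proposition is the main step. Its running time is polynomial for every $r$.

**Proposition 3.4** *Let $\Gamma$ be a standard system with rational data and at least one nonaffine block. Suppose that all nonaffine blocks have positive magnitudes, and that rational estimates (7) and a rational bound $R\ge\|z_*\|$ are given. For rational $\omega_*\in(0,1)$, one can find in polynomial time a nonaffine block $\nu$ and a rational vector within distance $\omega_*$ of its direction. The entries of this vector have $O(\log(2n/\omega_*))$ bits.*

*Proof* Let $J$ be the set of nonaffine blocks. We maintain a valid pair $(c^\nu,\omega_\nu)$ for each $\nu\in J$, starting with $(0,1)$. Each iteration will halve one $\omega_\nu$, so $r\lceil\log_2(1/\omega_*)\rceil$ iterations suffice.

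*Choice of the block.* Let $E^\nu$ be the map (9) for block $\nu$. For an increment $(\Delta x,\Delta y)$ of that block, let $\Delta E$ be the increment of $E^\nu$ and put $h=G\Delta x/(a\omega)$. Then

$$\langle\Delta x,\Delta y\rangle=ab\omega^2\langle h,\Delta E-h\rangle.\tag{10}$$

In particular, every level set of $E^\nu$ is an affine relation.

For $e=(e^\nu)_{\nu\in J}$, replace each nonaffine relation by $\{E^\nu=e^\nu\}$, and let $z(e)=(x(e),y(e))$ be the solution. By Lemma 2.4, it is determined by a nonsingular linear system and is affine in $e$. We can therefore compute the matrices $H^\nu$ defined by

$$H^\nu e=\frac{G_\nu\big(x^\nu(e)-x^\nu(0)\big)}{a_\nu\omega_\nu},\qquad\nu\in J.$$

If $e\ne0$, then $z(e)\neq z(0)$. By (4), their difference has $Q>0$ in some block, and that block must belong to $J$. For this block, (10) gives $\|H^\nu e\|<\|e^\nu\|\le\|e\|$. Lemma 3.2 now shows that $\min_\nu\|H^\nu\|\le|J|\le n$.

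Choose the block $\nu$ for which $H^\nu$ has the smallest Frobenius norm. That norm is at most $n^{3/2}$. By Lemma 3.3, $z_*=z(e_*)$ for a vector with $\|e_*\|\le10\delta\sqrt n$. Hence

$$\|H^\nu e_*\|\le10n^2\delta.\tag{11}$$

*Update.* Drop the index $\nu$. Put $\hat x=x^\nu(0)$ and $\hat v=(\hat x_2-\hat x_1c)/a$. The second component of $H^\nu e_*$ is $\omega^{-1}N(\lambda(u-c)-\hat v)$, where $\lambda=a_*/a$. Since $N\succeq I$, inequalities (7), (8) and (11) yield

$$\|c+\hat v-u\|\le\theta:=11n^2\delta\omega.$$

The unit vector $c'=(c+\hat v)/\|c+\hat v\|$ satisfies

$$\|u-c'\|\le2\theta,\qquad|\langle c',u-c'\rangle|=\tfrac12\|u-c'\|^2\le2\theta^2.$$

Compute a dyadic vector $c^+$ within distance $\theta^2$ of $c'$. This changes the last inner product by at most $3\theta^2+\theta^4$. Therefore

$$\|u-c^+\|\le3\theta\le\frac\omega2,\qquad|\langle c^+,u-c^+\rangle|\le6\theta^2=\frac{726}{3000}\delta\omega^2\le\delta\Big(\frac\omega2\Big)^2.$$

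Thus $(c^+,\omega/2)$ is valid. Each entry of $c^+$ needs only $O(\log(2n/\omega))$ bits, so all the linear systems have polynomial length. □

### 3.2 Implementation of the algorithm

The recursive procedure receives a standard system with rational data and a rational accuracy $\varepsilon>0$ such that

$$\varepsilon\le\gamma/20,\qquad\|z(\Gamma)\|\le1/\varepsilon,\qquad\text{every ball radius is at least }\varepsilon.\tag{12}$$

It uses the trial values $\tau_k=\varepsilon^3(1+\delta)^k$ for $0\le k\le K$, where $K$ is the first index with $\tau_K\ge1/\varepsilon$.

---

**Algorithm 1:** $\mathrm{Solve}(\Gamma,\varepsilon)$

**Step 1.** If all relations are affine, solve the linear system and return its solution.

**Step 2.** Perform a binary search on $\tau_0,\dots,\tau_K$ for each unknown magnitude. To test $\tau_k$, form the modified system $\Gamma'$ of Lemma 3.1 and call $\tilde z=\mathrm{Solve}(\Gamma',\varepsilon^6)$. Evaluate the formula for $p$ at $\tilde z$ with error at most $\varepsilon^6$, obtaining $\tilde p$.

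- If $|\tilde p|\le3\varepsilon^6$, return $\tilde z$.
- Otherwise, record that the magnitude is below $\tau_k$ if $\tilde p>0$, and above $\tau_k$ if $\tilde p<0$.

**Step 3.** If some magnitude was found to be below $\tau_0$, change the relation of one such block as follows and go to Step 5.

- Replace $\mathcal C$ by $\{x=0\}$ if that magnitude is $a_*$, and by $\{y=0\}$ if it is $b_*$.
- Replace $\mathcal B_t$ by $\mathcal A_{t,0}$.

**Step 4.** Each unknown magnitude now lies in a known interval $[\tau_{k-1},\tau_k]$. Use $\tau_k$ as its estimate. Apply Proposition 3.4 with $R=1/\varepsilon$ and $\omega_*=\varepsilon^4$, obtaining a block and a vector $c$. In that block, replace $\mathcal C$ by $\mathcal R_c$, or replace $\mathcal B_t$ by $\{x=t(1,c)\}$.

**Step 5.** Return $\mathrm{Solve}(\Gamma',\varepsilon^6)$, where $\Gamma'$ is the system obtained in Step 3 or Step 4.

---

**Proposition 3.5** *Under (3) and (12), Algorithm 1 returns a rational point within distance $\varepsilon$ of $z(\Gamma)$. If its input has length $\ell$, it uses $(r+2)^{O(r)}\ell^{O(1)}$ bit operations.*

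*Proof* Give cone, ball and affine relations the weights $2$, $1$ and $0$. Every recursive call lowers the total weight, so the depth is at most $2r$. We prove correctness by induction on the weight. Weight zero is handled by Step 1.

First we check (12) for the recursive calls. Since $\tau_K\le2/\varepsilon$, $t\le1/\varepsilon$ and $\|c\|\le2$, every newly introduced relation contains a point of norm at most $3/\varepsilon$. By (5),

$$\|z(\Gamma')\|\le\frac1\varepsilon+\frac2\gamma\cdot\frac4\varepsilon\le\varepsilon^{-6}.$$

New radii are at least $\varepsilon^3$. Thus (12) holds with $\varepsilon^6$ in place of $\varepsilon$.

The formulas for $p$ are 2-Lipschitz, so $|\tilde p-p|\le3\varepsilon^6$. By Lemma 3.1, every comparison recorded in Step 2 is correct. All magnitudes are at most $\tau_K$ by (12). There are three ways to finish.

*Case 1: the algorithm returns in Step 2.* Then $|p|\le6\varepsilon^6$. For a ball relation, $|p|<t$ and $1+\tau_k/t\le3\varepsilon^{-2}$. Lemma 3.1 places the modified block of $z(\Gamma')$ within $18\varepsilon^4\le\varepsilon^3$ of its original relation.

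*Case 2: a relation is replaced in Step 3.* The corresponding block of $z(\Gamma)$ is within $\sqrt2\varepsilon^3$ of the new relation.

*Case 3: a relation is replaced in Step 4.* The estimates satisfy (7), so $\|c-u\|\le\varepsilon^4$. The vector $a_*(1,u)$ is within $\varepsilon^3$ of $a_*(1,c)$. For a cone relation, $b_*(1,-u)$ is also within $\varepsilon^3$ of the hyperplane $(1,c)^\perp$, because its inner product with $(1,c)$ is $b_*\langle u,u-c\rangle$. Again the block of $z(\Gamma)$ is within $\sqrt2\varepsilon^3$ of the new relation.

In all cases, (5) gives $\|z(\Gamma')-z(\Gamma)\|\le4\varepsilon^3/\gamma\le\varepsilon/2$. The returned point is within $\varepsilon^6$ of $z(\Gamma')$, which proves correctness.

At depth $j$ the accuracy is $\varepsilon^{6^j}$. Hence $K=O(n^4 36^r\ell)$ in every call. The numbers constructed, and the work apart from recursive calls, are bounded in length and time by a fixed polynomial in $36^r\ell$. Each call makes at most

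$$2r\lceil\log_2(K+1)\rceil+1\le Cr(r+\ln\ell)$$

recursive calls, where $C$ is an absolute constant and $r\geq1$. Finally, the inequality $s^k\le k!\exp(s)$ gives

$$(r+\ln\ell)^{2r}\le(2r)!\,\exp(r)\,\ell.$$

The total number of calls is therefore $(r+2)^{O(r)}\ell$. □

It remains to include $\mathcal K_0$. We treat this block with the unsmoothed penalty of power one (see [17]) and the ellipsoid method for monotone problems [15].

**Theorem 3.6** *Let $\mathcal K$ be as in (1). Given rational $M,q,\rho,\epsilon$ such that (3) holds and $0<\epsilon\le1$, a deterministic algorithm computes a rational $x$ with $\|x-x_*\|\le\epsilon$ in*

$$(r+2)^{O(r)}\,\ell^{O(1)}$$

*bit operations. The constants in both exponents are absolute.*

*Proof* Let $z_*=(x_*,y_*)$ with $y_*=Mx_*+q$. Applying (5) at $(0,q)$ gives $\|z_*\|\le Z$, where $Z=3(1+\|q\|_1)/\gamma$. If $\mathcal K_0$ is absent, apply Proposition 3.5 with $\varepsilon=\min\{\epsilon,\gamma/20,1/Z\}$.

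Otherwise, let $z(w)=(x(w),y(w))$ solve the system with the relation $\{x^0=w\}$ in block $0$ and cone relations elsewhere. By (5), this map is $(2/\gamma)$-Lipschitz and $\|z(0)\|\le Z$. Proposition 3.5 evaluates it at rational points to any prescribed accuracy.

Put $\alpha=6Z/(\gamma\epsilon)$ and

$$T(w)=y^0(w)-\alpha[w]_-.$$

The map $T$ is Lipschitz with constant $L=\alpha+2/\gamma$. For two distinct points $z(w)$ and $z(w')$, the maximum in (4) is attained in block $0$. Since $w\mapsto-[w]_-$ is monotone,

$$\langle T(w)-T(w'),w-w'\rangle\ge\gamma\|w-w'\|^2.\tag{13}$$

The relation $\{y=\alpha[x]_-\}$ is admissible by this monotonicity and Moreau's theorem. It contains $(x_*^0-y_*^0/\alpha,\ y_*^0)$. Lemma 2.4, with this relation in block $0$, gives a zero $w_\alpha$ of $T$ such that

$$\|z(w_\alpha)-z_*\|\le\frac{2Z}{\alpha\gamma}=\frac\epsilon3.$$

In particular, $\|w_\alpha\|\le Z+1$.

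Set $\tau=\gamma^2\epsilon/12$, $d_0=\tau/(2L)$ and $\beta=\gamma d_0/(4L)$. At a query point $w$, compute $\tilde T$ within $\gamma d_0/4\le\tau/2$ of $T(w)$. Stop if $\|\tilde T\|\le\tau$. In that case (13) gives $\|w-w_\alpha\|\le2\tau/\gamma$, so $\|z(w)-z(w_\alpha)\|\le\epsilon/3$. Evaluating $z(w)$ to accuracy $\epsilon/3$ finishes the computation.

If we do not stop, then $d=\|w-w_\alpha\|\ge d_0$ and $\|\tilde T\|\le2Ld$. Every $w'$ with $\|w'-w_\alpha\|\le\beta$ satisfies

$$\langle\tilde T,w-w'\rangle\ge\gamma d^2-\gamma d^2/4-2Ld\beta\ge\gamma d^2/4>0.$$

Thus $\tilde T$ separates $w$ from a fixed ball of radius $\beta$.

Given such cuts, the central-cut ellipsoid method [11, Theorem 3.2.1] would enclose this ball in an ellipsoid of smaller volume, in oracle time polynomial in $n$, $\log Z$ and $\log(1/\beta)$. Hence the stopping test succeeds after polynomially many queries of polynomial length. Proposition 3.5 bounds the cost of each query. □

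The next result requires no modulus as input.

**Corollary 3.7** *Let $M,q$ and $\epsilon\in(0,1]$ be rational.*

(a) *If $M$ is Cartesian $P_0$, a point with $\operatorname{res}(x)\le\epsilon(1+\|x\|)$ can be computed in $(r+2)^{O(r)}\ell^{O(1)}$ bit operations.*

(b) *If $M$ is Cartesian $P_*(\kappa)$ and (2) has a solution $x_*$, a point with $\operatorname{res}(x)\le\epsilon$ can be computed in*

$$(r+2)^{O(r)}\big(\ell+\log(2+\kappa)+\log(2+\|x_*\|)\big)^{O(1)}$$

*bit operations, without knowing $\kappa$ or $\|x_*\|$.*

*Proof* For $0<\eta\le1$, let $x_\eta$ solve (2) with $M+\eta I$ in place of $M$. Then $\operatorname{res}(x_\eta)\le\eta\|x_\eta\|$. By Lemma 2.3 and Theorem 3.6, we can compute $x$ within $\eta/(4\Lambda)$ of $x_\eta$. This point satisfies $\operatorname{res}(x)\le\eta(1+\|x\|)$. Taking $\eta=\epsilon$ proves (a).

For (b), put $\Delta=x_\eta-x_*$. Complementarity in each block gives

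$$\langle\Delta^\nu,(M\Delta)^\nu\rangle\le-\eta\langle\Delta^\nu,x_\eta^\nu\rangle\le\frac\eta2\big(\|x_*^\nu\|^2-\|x_\eta^\nu\|^2\big).$$

Summing with the weights of Definition 2.2 yields $\|x_\eta\|^2\le(1+4\kappa)\|x_*\|^2$. Start with $\eta=\epsilon$ and halve it until $\eta(1+\|x\|)\le\epsilon$. This takes $O(\log(2+\kappa)+\log(2+\|x_*\|))$ rounds. □

**Remark 3.8** The number of blocks does not control the handicap, even after row scaling. For $t>1$, let $(Mx)_j=x_j+tx_{j+1}$ on $\mathbb R^3$, with cyclic indices. This is a $P$-matrix. For any positive row weights, some $j$ has weight at least that of $j+1$. The vector with $x_j=1$, $x_{j+1}=-1$ and remaining entry zero then forces $1+4\kappa\ge t-1$. To obtain an example on three cones of arbitrary dimensions, use this matrix on their first coordinates and the identity on the others.

## 4 Limits of the complexity bound

We first determine what removing the factor $(r+2)^{O(r)}$ would require.

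**Theorem 4.1** *With $r$ unrestricted, the computational problem of Theorem 3.6 is polynomial-time equivalent to solving rational P-LCPs exactly, under the promise that the matrix is a $P$-matrix.*

*Proof* Let $M$ be a rational $P$-matrix. Its principal minors are at least $2^{-\ell^{O(1)}}$, so $M-\eta I$ is a $P$-matrix for a computable $\eta=2^{-\ell^{O(1)}}$. Lemma 2.3 supplies a modulus of polynomial length for $M$. By Cramer's rule, the positive coordinates of $x_*$ are at least $2^{-\ell^{O(1)}}$. An approximation of polynomial length therefore identifies their positions, and one linear system gives $x_*$ exactly.

For the converse we use the approximation of Ben-Tal and Nemirovski [4], in the rational form of Kocuk [12]. In time polynomial in $m$ and $\log(1/\tau)$, it describes, as the projection of a rational polyhedral cone, a cone lying between $\mathcal K^m$ and $\{\|x_2\|\le(1+\tau)x_1\}$. Applying this to every cone gives

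$$P=\{x:Ax+Bv\ge0\text{ for some }v\}\supset\mathcal K,$$

with $A$ and $B$ block diagonal. By Lemma 2.4, there is a unique $x_P\in P$ such that $Mx_P+q$ lies in the dual cone $P^*$ and is orthogonal to $x_P$.

Put $w=x_*-y_*$, and let $x'$ be the projection of $w$ onto $P$. Increasing the first coordinate in each cone by the factor $1+\tau$ moves $x'$ into $\mathcal K$. The projection inequality therefore gives

$$\|x'-x_*\|^2\le-\langle y_*,x'\rangle\le\tau\|y_*\|\|x'\|\le\tau\|z_*\|^2.$$

The pair $(x',x'-w)$ is complementary for $P$. By (5), $\|x_P-x_*\|\le2\sqrt{2\tau}\,Z/\gamma$, with $Z$ as in the proof of Theorem 3.6. We choose $\tau$ to make this at most $\epsilon/2$.

By Farkas' lemma, there are $v_P,\pi_P$ with

$$Mx_P+q=A^T\pi_P,\qquad B^T\pi_P=0,\qquad0\le\pi_P\perp Ax_P+Bv_P\ge0.$$

Fixing a complementary zero pattern turns these conditions into a nonempty rational polyhedron. Since $x_P$ is unique, we may assume $\|(v_P,\pi_P)\|\le R$ for a computable $R$ of polynomial length.

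For $\eta>0$, consider the ordinary LCP with data

$$\tilde M=AM^{-1}A^T+\eta^{-1}BB^T+\eta I,\qquad\tilde q=-AM^{-1}q.$$

For $\pi\ne0$ and $h=M^{-1}A^T\pi$, we have

$$\langle\pi^\nu,(\tilde M\pi)^\nu\rangle\ge\langle h^\nu,(Mh)^\nu\rangle+\eta\|\pi^\nu\|^2.$$

The right side is positive for some $\nu$, whether or not $h=0$. Thus $\pi_j(\tilde M\pi)_j>0$ for some coordinate $j$. This property characterizes $P$-matrices [6, Theorem 3.3.4].

Let $\pi$ solve this P-LCP. Put $x=M^{-1}(A^T\pi-q)$ and $v=B^T\pi/\eta$, so that $0\le\pi\perp Ax+Bv+\eta\pi\ge0$. With $\Delta=x-x_P$, complementarity gives, in every block,

$$\langle\Delta^\nu,(M\Delta)^\nu\rangle\le-\eta\langle v^\nu,v^\nu-v_P^\nu\rangle-\eta\langle\pi^\nu,\pi^\nu-\pi_P^\nu\rangle\le\eta R^2/4.$$

Taking $\eta=\rho\epsilon^2/R^2$ and using (3), we get $\|x-x_P\|\le\epsilon/2$. □

For scalar blocks, enumeration gives a bound $2^r\ell^{O(1)}$ for every matrix. The next theorem shows that this does not extend to second-order cones, unless the parameterized classes FPT and W[1] of [7] coincide.

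**Theorem 4.2** *Let $\mathcal K_0$ be absent and let $M$ be an arbitrary rational matrix. It is W[1]-hard, with parameter $r$, to distinguish instances of (2) that have a solution of polynomial bit length from instances with $\operatorname{res}(x)>\epsilon$ for all $x$. Here the rational number $\epsilon>0$ is part of the input.*

*Proof* We reduce from $k$-SUM, which is W[1]-hard [1, 7], in its standard equivalent form with $k$ lists. Given nonempty lists $A_1,\dots,A_k$ of positive integers and a target $T>0$, we must choose one entry from each list with sum $T$.

Take an integer $S$ larger than the sum of all entries. Add $S$ to every entry and $kS$ to $T$. After this change, allowing the additional choice $0$ from each list does not alter the answer. Let $D_i$ be the diagonal matrix with diagonal $A_i$, and let $\bar a$ be the largest entry.

Define an affine map $F(x)=Mx+q$ on the following blocks.

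- For each $i$, take $x^i\in\mathcal K^{|A_i|+1}$ and a scalar $s_i$. Their components of $F$ are $(s_i,-D_ix_2^i)$ and $0$, respectively.
- For each $i$, take two scalars whose components of $F$ are $\pm(x_1^i-1)$.
- Take two scalars whose components of $F$ are $\pm(\sum_is_i-T)$.

There are $r=4k+2$ cones. A successful selection gives a solution: let $s_i$ be the selected entry, let $x_1^i=1$, let $x_2^i$ be the corresponding coordinate vector, and set the remaining scalars to zero.

Conversely, suppose that $\operatorname{res}(x)\le\epsilon:=1/(10k\bar a)$. The complementary vectors $x'=[x-F(x)]_+$ and $y'=[x-F(x)]_-$ are within $\epsilon$ of $x$ and $F(x)$, respectively. Hence $|x_1^i-1|\le\epsilon$ and $|\sum_is_i-T|\le\epsilon$.

Consider the block $x^i$. If the corresponding block of $y'$ is zero, then $|s_i|\le\epsilon$. Otherwise Lemma 2.1 applies to the corresponding blocks of $x'$ and $y'$. It gives a unit vector $u$ with

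$$\|u-x_2^i\|\le3\epsilon,\qquad\|D_ix_2^i-s_iu\|\le2\epsilon.$$

Thus $\|D_iu-s_iu\|\le5\epsilon\bar a=1/(2k)$. In either case, $s_i$ is within $1/(2k)$ of an element of $A_i\cup\{0\}$. The sum of these integers differs from $T$ by at most $1/2+\epsilon<1$, so it equals $T$. □

## 5 Conclusions

For the rational SOCLCP with the Cartesian $P$-property and a given modulus, the cost of giving up monotonicity is at most a factor depending only on the number of cones, times a polynomial of fixed degree. In particular, no power of the handicap is needed, in contrast to the interior-point bounds originating in [13]. The reason is that coarse estimates of two magnitudes per cone let linear algebra determine the direction of one block to arbitrary accuracy. Making the remaining factor polynomial is equivalent to solving P-LCP in polynomial time, and for arbitrary matrices a bound of this form would imply FPT = W[1].

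These results concern affine maps and do not cover the nonlinear uniform $\xi$-$P$ functions of [17]. The constants have not been optimized, and we make no claim about practical performance. It remains open whether a similar bound holds for $r$ semidefinite blocks of unbounded order.
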